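# The Cost of Privately Storing Data with Keys of Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user stores a file in $L$ servers over a public channel, with one secret key per server, so that any $t$ servers can recover the file and any $z$ servers learn nothing about it. With jointly independent $n$-bit keys, the storage capacity is $n(t-z)$ bits. We determine how much of it is guaranteed when the keys are correlated. Suppose that the user knows all the keys, that each key is uniform with length between $n$ and $\lambda n$, and that each key has at most $\epsilon n$ bits of mutual information with any $k-1$ others, where $k\ge t$. For fixed $t,z,\epsilon,\lambda$, the worst-case ratio of the capacity to $n$ is $(t-z)(1-\epsilon)$ when $k=L$. We prove that it tends to
$$\max\{0,\;t-(t-1)\epsilon-\lambda z\}$$
when $L\to\infty$ and $k=L^{o(1)}$. We also exhibit $k$-wise independent keys for $t2^n$ servers, with lengths between $n$ and $\lceil t/z\rceil n$, whose capacity is at most $2t\log(2k-1)$ bits however large $n$ is. The converse covers nonlinear and interactive strategies of any blocklength. It rests on an entropy form of the finite field Kakeya theorem, and it cannot be derived from Shannon's inequalities on the keys, the file, and the public message. Finally, for $k$-wise independent copies of an arbitrary finite key source, we show that random binning is worst-case optimal in the corresponding limit.

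## I. Introduction

Secret sharing [1], [2] protects a file against data breaches by spreading it over several servers. The shares must first reach the servers, and this step consumes secret keys. Chou [3] quantified this cost for a user who shares an independent $n$-bit key with each of $L$ servers and otherwise communicates in public. If any $t$ servers must recover the file and any $z$ servers must learn nothing, then $n(t-z)$ bits can be stored when the keys are long enough, and no more. Ramp secret sharing [4], [5] followed by one-time pads is optimal. Keshvari and Chou [6] recently extended this result to partial leakage.

The case of correlated resources is left open in [3]. Related models are studied in [7]–[11]. For a general source, [8] gives a lower bound based on random binning and an upper bound based on conditional entropy. The two bounds agree for independent keys of equal length, but they can be far apart otherwise. The difference matters because joint independence of all the keys is a strong requirement in a large system. For instance, polynomial key predistribution [12], [13] only provides guarantees for coalitions of bounded size.

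In this paper, we assume that any $k$ keys are independent, or nearly so, and we ask for the capacity that this assumption guarantees. One may expect a value of $k$ much larger than $t+z$ to be as good as joint independence, since the requirements only involve coalitions of $t$ and $z$ servers. We prove that this is false. When $L\to\infty$ and $k=L^{o(1)}$, the guaranteed capacity per key bit converges to the value given by the random binning bound. This value can be zero while the conditional entropy bound equals $n(t-z)$. Our results characterize the worst case over a class of key distributions, and do not give a formula for each distribution.

The main difficulty is the converse. We show that Shannon's inequalities on the keys, the file, and the public message, which suffice for independent keys, cannot detect the loss. Instead, we place the keys of many coalitions on a random polynomial curve. The polynomial method then shows that *no encoding can make the curve informative about the file at one half of its points and uninformative at the other half*, up to an error per field symbol that does not depend on the field size.

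Section II motivates the problem and discusses earlier work. Section III defines the model, and Section IV contains the main results. Section V extends them to arbitrary sources, and Section VI concludes. The proofs are in the appendices.

## II. Problem motivation and comparison with independent keys

Let $K_l$ be the key of Server $l$, let $K_{\mathcal S}\triangleq(K_l)_{l\in\mathcal S}$, and let $C$ be the storage capacity, formally defined in Section III.

**For an arbitrary key distribution**, [8, Cor. 3 and Sec. IV-C] gives
$$
\Big[\min_{|\mathcal A|=t}H(K_{\mathcal A})-\max_{|\mathcal U|=z}H(K_{\mathcal U})\Big]^+\;\le\; C\;\le\;\min_{|\mathcal A|=t,\,|\mathcal U|=z}H(K_{\mathcal A}|K_{\mathcal U}). \tag{1}
$$
The lower bound is proved in [8] for a nearly uniform secret generated by the user, which can then serve as a one-time pad for the file. It compares the weakest authorized coalition with the strongest unauthorized one. The upper bound, which is also the one used in [3], measures what an authorized coalition knows and an unauthorized one does not.

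**The following example separates the two bounds.** Let $(t,z)=(2,1)$ and $q=2^n$. Split $\mathbb F_q$ into halves $\mathcal X_1$ and $\mathcal X_2$, and draw two independent uniform polynomials $P_1,P_2$ of degree at most one.

- For each $x\in\mathcal X_1$, one server holds $P_1(x)$ and another holds $P_2(x)$.
- For each $x\in\mathcal X_2$, a single server holds $(P_1(x),P_2(x))$.

The keys are uniform, pairwise independent, and at least $n$ bits long, and (1) reads $0\le C\le n$. If the servers of the second kind had only received $P_1(x)$, then both bounds would equal $n$. The user cannot simply ignore the extra symbols, because the servers keep them and the public message may link them to the file. We will prove that
$$C\le4\log 3<6.4\text{ bits}\qquad\text{for every }n. \tag{2}$$

The example leads to three questions.

1. What capacity is guaranteed when any $k$ keys are independent, or nearly independent?
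2. Can the lower bound in (1) be improved if the distribution of every set of $k$ keys is known?
3. Do the usual entropy inequalities suffice to answer these questions?

The closest earlier work on the gap in (1) is by Sun [14], [15], who studied the secure transmission of a common message with correlated keys. He showed, with examples of fixed size, that the conditional entropy bound need not be tight and that the joint entropies of the keys do not determine the capacity. For secret sharing with general access structures, unbounded gaps follow from the Shannon-type argument of Csirmaz [16]. Here the gap is unbounded for a fixed threshold and for $k$-wise independent keys of comparable lengths.

Our main tool comes from the finite field Kakeya problem, solved by Dvir [17]. Lemma 1 uses the analysis of curve mergers by Dvir, Kopparty, Saraf, and Sudan [18], which builds on [19]. Green and Ruzsa [20] deduced from Kakeya bounds an entropy inequality for lines over prime fields. Lemma 2 adapts their inequality, and their tensor power and translation arguments, to curves, subsets of evaluation points, and conditional entropies. Our contribution is the two-sided use of this inequality as a secrecy converse, and the key distributions for which this converse meets the lower bound in (1).

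Entropies of different linear combinations are also compared in the aligned image sets bound [21], where the coefficients have a bounded joint density over the block. In our setting, a server keeps the same coefficients over the whole block. For fixed generic real coefficients, alignment is known to prevent a collapse of the secrecy rate [22].

## III. Problem statement

*Notation:* Logarithms are in base two, $[x]^+\triangleq\max(0,x)$, and $\mathcal L\triangleq\{1,\dots,L\}$. All random variables have finite alphabets. We write $X^N$ for $N$ independent copies of $X$. Throughout, $1\le z<t\le L$.

The keys $K_{\mathcal L}$ have an arbitrary joint distribution, known to everyone. The user observes $K_{\mathcal L}^N$, and Server $l$ observes $K_l^N$.

**Definition 1.** A private file storage strategy with rate $\rho$ and blocklength $N$ consists of

- a file $F$, uniform over $\{0,1\}^{\lceil N\rho\rceil}$, and local randomness $R$, where $F$, $R$, and $K_{\mathcal L}^N$ are mutually independent;
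- a public message $M$, which is a function of $(F,R,K^N_{\mathcal L})$;
- for each $\mathcal A\subseteq\mathcal L$ with $|\mathcal A|=t$, an estimate $\widehat F(\mathcal A)$, which is a function of $(M,K_{\mathcal A}^N)$.

**Definition 2.** A rate $\rho$ is achievable if there are strategies with rate $\rho$ such that, as $N\to\infty$,
$$\max_{|\mathcal A|=t}\mathbb P[\widehat F(\mathcal A)\ne F]\to0\quad\text{(Recoverability)},\tag{3}$$
$$\max_{|\mathcal U|=z}I(F;M,K^N_{\mathcal U})\to0\quad\text{(Security)}.\tag{4}$$
The capacity $C(K_{\mathcal L})$ is the supremum of the achievable rates.

Communication and storage are not limited. A strategy that uses one sample of the keys with no error and no leakage, as in [3], can be repeated. Hence, our upper bounds also apply to the file length of such a strategy.

**Definition 3.** Let $\epsilon\in[0,1]$, $\lambda\ge1$, and $t\le k\le L$. The keys are $(n,k,\epsilon,\lambda)$-admissible if

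1. each $K_l$ is uniform over $\{0,1\}^{n_l}$, where $n\le n_l\le\lambda n$;
2. $I(K_l;K_{\mathcal S})\le\epsilon n$ for all $l\in\mathcal L$ and all $\mathcal S\subseteq\mathcal L\setminus\{l\}$ with $|\mathcal S|<k$.

For fixed $t,z,\epsilon,\lambda$, the guaranteed capacity per key bit is
$$C_\star(L,k)\triangleq\inf \frac{C(K_{\mathcal L})}{n},$$
where the infimum is over all integers $n\ge1$ and all $(n,k,\epsilon,\lambda)$-admissible keys.

The strategy may depend on the key distribution. The case $\epsilon=0$ corresponds to $k$-wise independent keys. The keys of [3] correspond to $(k,\epsilon,\lambda)=(L,0,1)$.

## IV. Main results

Section IV-A gives a converse for keys that are related to a polynomial curve, and applies it to $C_\star(L,k)$. Section IV-B gives the matching achievability result.

### A. Impossibility results

A *curve of degree at most $r$ in $\mathbb F_q^d$* is a vector of $d$ univariate polynomials over $\mathbb F_q$, each of degree at most $r$. For a nonempty set $\mathcal X\subseteq\mathbb F_q$, define
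$$\theta(\mathcal X)\triangleq\log\Big(1+\frac{rq}{|\mathcal X|}\Big).$$

**Theorem 1** (Converse for keys along a curve). *Let $P$ be a random curve of degree at most $r$ in $\mathbb F_q^d$, jointly distributed with $K_{\mathcal L}$. Let $\mathcal X_1,\mathcal X_2\subseteq\mathbb F_q$ be nonempty, and assume that*

- *for each $x\in\mathcal X_1$, some set $\mathcal A_x$ of $t$ servers satisfies $H(K_{\mathcal A_x}|P(x))\le\alpha$;*
- *for each $x\in\mathcal X_2$, some set $\mathcal U_x$ of $z$ servers satisfies $H(P(x)|K_{\mathcal U_x})\le\beta$.*

*Then,*
$$C(K_{\mathcal L})\le\alpha+\beta+d\,\theta(\mathcal X_1)+d\,\theta(\mathcal X_2).$$

*Proof.* See Appendix A. ∎

A point of the curve carries up to $d\log q$ bits. In contrast, if $\mathcal X_1$ and $\mathcal X_2$ are halves of the field, then the last two terms do not depend on $q$. Taking $d=2$, $r=1$, and $\alpha=\beta=0$ proves (2).

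**Theorem 2** (Converse on the guaranteed capacity). *If $L\ge2t$ and $t\le k\le L$, then*
$$C_\star(L,k)\le[t-(t-1)\epsilon-\lambda z]^++\frac{2t\log(2k-1)}{\lfloor\log(L/t)\rfloor}.$$

*Proof.* See Appendix B. ∎

The proof uses a uniform curve of degree at most $k-1$, whose values are $k$-wise independent. Half of these values are given to authorized coalitions with the smallest admissible entropy. The other half are given to unauthorized coalitions with the largest admissible entropy.

**Corollary 1** (Long keys with bounded capacity). *Let $k\ge t$, $n\ge\log k$, and $L=t2^n$. There are $k$-wise independent uniform keys, with lengths between $n$ and $\lceil t/z\rceil n$, for which the upper bound in (1) equals $n(t-z)$ and*
$$C(K_{\mathcal L})\le 2t\log(2k-1).$$

*Proof.* See Appendix B. ∎

The next result explains why a new converse is needed. Recall that a set function satisfies Shannon's inequalities if it vanishes on the empty set, is nondecreasing, and is submodular.

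**Proposition 1** (Limit of Shannon's inequalities). *For any $(n,k,\epsilon,\lambda)$-admissible keys, there is a function $f$ on the subsets of $\{K_1,\dots,K_L,F,M\}$ that satisfies Shannon's inequalities and such that*

- *$f(F)=(t-z)(1-\epsilon)n$;*
- *$f(K_{\mathcal S})=H(K_{\mathcal S})$ and $f(K_{\mathcal S},F)=f(K_{\mathcal S})+f(F)$ for all $\mathcal S\subseteq\mathcal L$;*
- *$f(K_{\mathcal S},M,F)-f(K_{\mathcal S},M)$ equals $0$ if $|\mathcal S|\ge t$, and equals $f(F)$ if $|\mathcal S|\le z$.*

*Proof.* See Appendix C. ∎

Thus, a proof that only combines Shannon's inequalities on these $L+2$ variables with the joint entropies of the keys cannot give a bound below $(t-z)(1-\epsilon)n$.

**Remark 1** (Interaction). Our upper bounds remain valid if the servers also speak on the public channel, over any finite number of rounds, and use private randomness $R_l$. Let $M$ be the transcript. The joint distribution is the product of a function of $(F,R,K^N_{\mathcal L},M)$ and, for each $l$, a function of $(R_l,K_l^N,M)$. Hence, $R_{\mathcal A}$ is independent of $F$ given $(M,K^N_{\mathcal A})$. Recoverability therefore still implies $H(F|M,K_{\mathcal A}^N)=o(N)$. This and $I(F;M,K_{\mathcal U}^N)=o(N)$ are the only consequences of (3) and (4) used in Appendix A.

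**Remark 2** (Sharpness of Theorem 1). The dependence on $|\mathcal X_2|$ is necessary. In the example of Section II, let $n$ be even and let $\bar x\triangleq x^{\sqrt q}$. Replace $\mathcal X_2$ by the subfield $\mathbb F_{\sqrt q}$, and let $\mathcal X_1$ contain one element of each pair $\{x,\bar x\}$ outside this subfield. Write $P_1(x)=A+Bx$ and $\bar P_1(x)\triangleq\bar A+\bar Bx$.

The user publishes $P_2-\bar P_1$ and $F+B$. Given this message, knowing $P_2(x)$ is equivalent to knowing $P_1(\bar x)$. Each server thus holds exactly one value of $P_1$, and different servers hold values at different points. Any two servers recover $B$, and one server learns nothing about it. Hence $C=n$, while Theorem 1 gives $C\le n+O(1)$.

### B. Capacity results

**Theorem 3** (Achievability). *Let $g\triangleq1$ if $k=L$, and $g\triangleq\lceil L/(k-z)\rceil$ otherwise. Any $(n,k,\epsilon,\lambda)$-admissible keys satisfy*
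$$C(K_{\mathcal L})\ge n\max\Big\{t-(t-1)\epsilon-\lambda z,\;\frac{(t-z)(1-\epsilon)}{g}\Big\}.$$

*Proof.* See Appendix D. ∎

The first term follows from (1). The second is obtained by privacy amplification, ramp secret sharing, and one-time pads. Together with Theorem 2, they give our main result.

**Theorem 4** (Guaranteed capacity). *Fix $1\le z<t$, $\epsilon\in[0,1]$, and $\lambda\ge1$.*

1. *For every $L\ge t$, we have $C_\star(L,L)=(t-z)(1-\epsilon)$.*
2. *If $t\le k_L\le L$ and $\log k_L/\log L\to0$, then*
$$\lim_{L\to\infty}C_\star(L,k_L)=[t-(t-1)\epsilon-\lambda z]^+.$$

*Proof.* Part 2 follows from Theorems 2 and 3, and the lower bound in Part 1 follows from Theorem 3. For the upper bound in Part 1, take $n$-bit keys that all share $\lfloor\epsilon n\rfloor$ bits and are otherwise independent. By (1), their capacity is at most $(t-z)(n-\lfloor\epsilon n\rfloor)$. Divide by $n$ and let $n\to\infty$. ∎

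*Results interpretation:* The limit in Part 2 can be written as
$$\big[(t-z)(1-\epsilon)-(z-1)\epsilon-z(\lambda-1)\big]^+.$$
Limited independence thus has two costs that are absent when $k=L$. One is due to the correlation between the keys, and the other to their unequal lengths. For $t=z+1$, either $\epsilon\ge1/z$ or $\lambda\ge1+1/z$ makes the limit zero.

For instance, let $(t,z)=(101,100)$. Suppose that the keys have equal lengths, and that each retains 99% of its entropy given any $k-1$ others. If $k=L$, then at least 99% of the capacity of independent keys is available. If $k$ is fixed, however large, then the guaranteed fraction tends to zero as $L\to\infty$.

## V. Extension to arbitrary sources

We now show that the optimality of random binning is not specific to Definition 3. It persists when the distribution of every set of $k$ keys is prescribed exactly, with an arbitrary correlation inside clusters of servers.

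### A. Problem statement

Let $J=(J_1,\dots,J_b)$ be any random vector with finite alphabets. Consider $L=mb$ servers, divided into $m$ clusters of $b$ servers.

**Definition 4.** For $t\le k\le m$, an $(n,m,k)$-arrangement of $J$ is a key distribution in which the keys of each cluster are distributed as $(J_1^n,\dots,J_b^n)$, and any $k$ clusters are mutually independent. Let $C_n(m,k)$ be the infimum of the capacity over all such arrangements.

Since $k\ge t$, the quantities
$$h^-\triangleq\frac1n\min_{|\mathcal A|=t}H(K_{\mathcal A}),\qquad h^+\triangleq\frac1n\max_{|\mathcal U|=z}H(K_{\mathcal U})$$
only depend on $t$, $z$, and the distribution of $J$.

### B. Results

**Theorem 5.** *Let $m\ge2t$ and $t\le k\le m$. For every $n$, we have $C_n(m,k)\ge n[h^--h^+]^+$. Moreover,*
$$\limsup_{n\to\infty}\frac{C_n(m,k)}n\le[h^--h^+]^++\frac{2h^-\log(2k-1)}{\lfloor\log(m/t)\rfloor}.$$

*Proof.* See Appendix E. ∎

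Any $k$ keys have the same distribution in all $(n,m,k)$-arrangements of $J$. Hence, for these sources, no lower bound on the capacity that only depends on the $k$-wise distributions can improve on the one in (1), per sample of $J$, in the limit where $n\to\infty$ and then $m\to\infty$ with $k=m^{o(1)}$.

## VI. Concluding remarks

We determined the guaranteed storage capacity for keys of limited independence, for fixed thresholds and in the limit of many servers. It is given by the random binning bound, even when the conditional entropy bound is as large as for independent keys.

The convergence that we prove is slow. The error term in Theorem 2 is small only when $\log L$ is large compared with $t\log k$. When the limit in Theorem 4 is zero and $\epsilon<1$, our bounds place $C_\star(L,k)$ between quantities of order $k/L$ and $\log k/\log L$, for fixed $t$ and $z$. The correct order remains open, and so does the limit when $k$ is a fixed power of $L$. We also have not treated sources in which the user only has noisy observations of the keys.

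## Appendix A: Proof of Theorem 1

### A. Review of multiplicities

Let $Q\in\mathbb F_q[y_1,\dots,y_D]$. Its Hasse derivatives $Q^{(\mathbf i)}$ are defined by
$$Q(y+y')=\sum_{\mathbf i}Q^{(\mathbf i)}(y)\,(y')^{\mathbf i},$$
where $\mathbf i$ ranges over the multi-indices. They have degree at most $\deg Q$. Let $|\mathbf i|$ be the sum of the entries of $\mathbf i$. The multiplicity $\mathrm{mult}(Q,y)$ is the largest $\mu$ such that $Q^{(\mathbf i)}(y)=0$ whenever $|\mathbf i|<\mu$, and is infinite if $Q=0$. We use three facts from [18, Sec. 2].

- (M1) $\mathrm{mult}(Q^{(\mathbf i)},y)\ge\mathrm{mult}(Q,y)-|\mathbf i|$.
- (M2) For any curve $\gamma$ and any $x\in\mathbb F_q$, $\mathrm{mult}(Q\circ\gamma,x)\ge\mathrm{mult}(Q,\gamma(x))$.
- (M3) If $Q\neq0$, then $\sum_{y\in\mathbb F_q^D}\mathrm{mult}(Q,y)\le q^{D-1}\deg Q$.

### B. Entropy along a curve

All curves in this appendix have degree at most $r$. The statements are trivial in dimension zero. We first compare the number of values that a family of curves takes at one point with the number of values that it takes on a set of points.

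**Lemma 1.** *Let $\Gamma$ be a nonempty set of curves in $\mathbb F_q^D$, let $x_0\in\mathbb F_q$, and let $\mathcal X\subseteq\mathbb F_q$ be nonempty. Define*
$$\mathcal Y\triangleq\{\gamma(x_0):\gamma\in\Gamma\},\qquad\mathcal T\triangleq\{\gamma(x):\gamma\in\Gamma,\ x\in\mathcal X\}.$$
*Then, $|\mathcal Y|\le(1+D\ln q)\,2^{D\theta(\mathcal X)}\,|\mathcal T|$.*

*Proof.* We first assume that $\mathcal Y=\mathbb F_q^D$ and show that
$$|\mathcal T|\ge q^D\,2^{-D\theta(\mathcal X)}.\tag{5}$$
Fix an integer $\ell\ge1$, and define
$$\Delta\triangleq\ell q-1,\qquad\mu\triangleq\ell+\lceil r\ell q/|\mathcal X|\rceil.$$
Suppose that $|\mathcal T|\binom{\mu-1+D}{D}<\binom{\Delta+D}{D}$. A polynomial of degree at most $\Delta$ has $\binom{\Delta+D}{D}$ coefficients. Requiring multiplicity at least $\mu$ at a point imposes $\binom{\mu-1+D}{D}$ homogeneous linear conditions on them. Hence, some $Q\ne0$ of degree at most $\Delta$ has multiplicity at least $\mu$ at every point of $\mathcal T$.

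Let $\gamma\in\Gamma$ and $|\mathbf i|<\ell$. The univariate polynomial $Q^{(\mathbf i)}\circ\gamma$ has degree at most $r\Delta$. By (M1) and (M2),
$$\sum_{x\in\mathcal X}\mathrm{mult}(Q^{(\mathbf i)}\circ\gamma,x)>|\mathcal X|(\mu-\ell)\ge r\ell q\ge r\Delta.$$
By (M3) in dimension one, this polynomial is zero, so $Q^{(\mathbf i)}(\gamma(x_0))=0$. Therefore, $Q$ has multiplicity at least $\ell$ at every point of $\mathcal Y=\mathbb F_q^D$. Then (M3) gives $\ell q\le\Delta$, a contradiction. We conclude that
$$|\mathcal T|\ge\prod_{j=1}^D\frac{\Delta+j}{\mu-1+j}.$$
As $\ell\to\infty$, each factor tends to $q/(1+rq/|\mathcal X|)$, which proves (5).

Consider now the general case. Draw $v\triangleq\lfloor q^DD\ln q/|\mathcal Y|\rfloor+1$ independent uniform translates of $\mathcal Y$. The expected number of points of $\mathbb F_q^D$ that they miss is at most $q^De^{-v|\mathcal Y|/q^D}<1$. Hence, $\mathcal Y+\mathcal V=\mathbb F_q^D$ for some set $\mathcal V$ with $|\mathcal V|\le v$. Apply (5) to the curves obtained by adding a constant in $\mathcal V$ to a curve in $\Gamma$. This gives
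$$q^D2^{-D\theta(\mathcal X)}\le|\mathcal T+\mathcal V|\le v|\mathcal T|\le\frac{q^D}{|\mathcal Y|}(1+D\ln q)|\mathcal T|,$$
as required. ∎

Next, we pass from cardinalities to entropies.

**Lemma 2.** *Let $P$ be a random curve in $\mathbb F_q^D$ and $W$ a random variable, with any joint distribution. For any $x_0\in\mathbb F_q$ and any nonempty $\mathcal X\subseteq\mathbb F_q$,*
$$H(P(x_0)|W)\le\max_{x\in\mathcal X}H(P(x)|W)+D\,\theta(\mathcal X).$$

*Proof.* Write $H_x\triangleq H(P(x)|W)$ and fix $\eta>0$. Take $\nu$ independent copies of $(P,W)$, and view $P^\nu$ as a curve in $\mathbb F_q^{D\nu}$. Let $p_x(\cdot|w)$ be the distribution of $P^\nu(x)$ given $W^\nu=w$. Let $\Gamma(w)$ be the set of curves $\gamma$ in $\mathbb F_q^{D\nu}$ such that
$$2^{-\nu(H_x+\eta)}\le p_x(\gamma(x)|w)\le2^{-\nu(H_x-\eta)}\qquad\text{for all }x\in\mathbb F_q.\tag{6}$$
By the law of large numbers, $\mathbb P[P^\nu\in\Gamma(W^\nu)]\ge1/2$ for large $\nu$. Fix $w$ such that $\mathbb P[P^\nu\in\Gamma(w)\,|\,W^\nu=w]\ge1/2$, and define $\mathcal Y$ and $\mathcal T$ from $\Gamma(w)$ as in Lemma 1.

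Since $p_{x_0}(\mathcal Y|w)\ge1/2$, the upper bound in (6) gives
$$|\mathcal Y|\ge2^{\nu(H_{x_0}-\eta)-1}.$$
The lower bound in (6) gives
$$|\mathcal T|\le\sum_{x\in\mathcal X}2^{\nu(H_x+\eta)}.$$
Lemma 1 in dimension $D\nu$ now yields
$$\nu(H_{x_0}-\eta)-1\le\log(1+D\nu\ln q)+D\nu\,\theta(\mathcal X)+\log|\mathcal X|+\nu\Big(\max_{x\in\mathcal X}H_x+\eta\Big).$$
Divide by $\nu$, let $\nu\to\infty$, and then let $\eta\to0$. ∎

Applying Lemma 2 once in each direction allows us to compare mutual informations.

**Lemma 3.** *Let $P$ be a random curve in $\mathbb F_q^D$ and let $F,M$ be random variables, with any joint distribution. For any nonempty $\mathcal X_1,\mathcal X_2\subseteq\mathbb F_q$,*
$$\min_{x\in\mathcal X_1}I(F;P(x)|M)\le\max_{x\in\mathcal X_2}I(F;P(x)|M)+D\theta(\mathcal X_1)+D\theta(\mathcal X_2).$$

*Proof.* Denote the minimum by $I_1$ and the maximum by $I_2$. We have
$$
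\begin{aligned}
I_1+\max_{x\in\mathcal X_1}H(P(x)|M,F)
&\overset{(a)}\le\max_{x\in\mathcal X_1}H(P(x)|M)\\
&\overset{(b)}\le\max_{x\in\mathcal X_2}H(P(x)|M)+D\theta(\mathcal X_2)\\
&\overset{(c)}\le I_2+\max_{x\in\mathcal X_2}H(P(x)|M,F)+D\theta(\mathcal X_2)\\
&\overset{(d)}\le I_2+\max_{x\in\mathcal X_1}H(P(x)|M,F)+D\theta(\mathcal X_1)+D\theta(\mathcal X_2),
\end{aligned}
$$
where $(a)$ and $(c)$ hold by the definitions of $I_1$ and $I_2$, $(b)$ holds by Lemma 2 with $W=M$ and $\mathcal X=\mathcal X_2$, and $(d)$ holds by Lemma 2 with $W=(M,F)$ and $\mathcal X=\mathcal X_1$. Cancel the term common to both ends. ∎

### C. Bound on the rate

Let $\rho$ be achievable, and consider a strategy with blocklength $N$. For each key sample, draw a curve according to the conditional distribution of $P$ given $K_{\mathcal L}$, with fresh randomness. Then $(P^N,K_{\mathcal L}^N)$ consists of $N$ independent copies of $(P,K_{\mathcal L})$, and $P^N$ is a curve in $\mathbb F_q^{dN}$.

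For $x\in\mathcal X_1$, we have
$$
\begin{aligned}
N\rho&\le I(F;M)+I(F;K^N_{\mathcal A_x}|M)+H(F|M,K^N_{\mathcal A_x})\\
&\overset{(a)}\le I(F;K^N_{\mathcal A_x}|M)+o(N)\\
&\overset{(b)}\le I(F;P^N(x)|M)+H(K^N_{\mathcal A_x}|P^N(x))+o(N)\\
&\le I(F;P^N(x)|M)+N\alpha+o(N),
\end{aligned}\tag{7}
$$
where $(a)$ holds by (3), (4), and Fano's inequality, and $(b)$ holds by the chain rule and because conditioning reduces entropy. For $x\in\mathcal X_2$, the argument of $(b)$ and (4) give
$$I(F;P^N(x)|M)\le I(F;K^N_{\mathcal U_x}|M)+H(P^N(x)|K^N_{\mathcal U_x})\le N\beta+o(N).\tag{8}$$
By (7), (8), and Lemma 3 with $D=dN$,
$$N\rho\le N\big(\alpha+\beta+d\theta(\mathcal X_1)+d\theta(\mathcal X_2)\big)+o(N).$$
Divide by $N$ and let $N\to\infty$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Construction:* Let $w\triangleq\lfloor\log(L/t)\rfloor\ge1$ and $q\triangleq2^w$. Split $\mathbb F_q$ into halves $\mathcal X_1$ and $\mathcal X_2$. For $n\ge1$, define
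$$c\triangleq\lfloor\epsilon n\rfloor,\qquad a\triangleq c+t(n-c),\qquad u\triangleq z\lfloor\lambda n\rfloor,\qquad d\triangleq\Big\lfloor\frac{\min(a,u)}w\Big\rfloor.$$
Let $P$ be uniform over the curves of degree at most $k-1$ in $\mathbb F_q^d$, and identify $P(x)$ with a string of $dw$ bits. Append fresh uniform bits to $P(x)$ to form a string $B_x$, of length $a$ if $x\in\mathcal X_1$ and of length $u$ if $x\in\mathcal X_2$.

Since $tq\le L$, we can assign disjoint groups of servers to the elements of $\mathbb F_q$ as follows.

- For $x\in\mathcal X_1$, the group $\mathcal A_x$ has $t$ servers. Split $B_x$ into a common block of $c$ bits and $t$ private blocks of $n-c$ bits. Each key consists of the common block and one private block.
- For $x\in\mathcal X_2$, the group $\mathcal U_x$ has $z$ servers. Split $B_x$ into $z$ keys of $\lfloor\lambda n\rfloor$ bits.
- Each remaining server receives a fresh uniform key of $n$ bits.

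*Analysis of admissibility:* By interpolation, the values of $P$ at any set of at most $k$ points are independent and uniform. The same therefore holds for the strings $B_x$. In particular, each key is uniform, and its length is between $n$ and $\lambda n$.

If $l\notin\mathcal S$ and $|\mathcal S|<k$, then $\mathcal S\cup\{l\}$ meets at most $k$ groups. Hence, $I(K_l;K_{\mathcal S})$ equals $c$ if $l$ and some element of $\mathcal S$ belong to the same group $\mathcal A_x$, and equals zero otherwise. The keys are thus $(n,k,\epsilon,\lambda)$-admissible.

*Analysis of the capacity:* Theorem 1 applies with $r=k-1$, $\alpha=a-dw$, $\beta=0$, and $\theta(\mathcal X_1)=\theta(\mathcal X_2)=\log(2k-1)$. Therefore,
$$C(K_{\mathcal L})\le a-dw+2d\log(2k-1).\tag{9}$$
Since $\min(a,u)-w\le dw\le tn$, we obtain
$$C_\star(L,k)\le\frac{[a-u]^++w}{n}+\frac{2t\log(2k-1)}{w}.$$
As $n\to\infty$, we have $(a-u)/n\to t-(t-1)\epsilon-\lambda z$. This proves Theorem 2.

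For Corollary 1, take $\epsilon=0$, $\lambda=\lceil t/z\rceil$, and $L=t2^n$. Then $w=n$, $a=tn\le u$, and $d=t$, so (9) gives $C(K_{\mathcal L})\le2t\log(2k-1)$. Any $t$ keys are independent and have at least $n$ bits each. Hence, $H(K_{\mathcal A}|K_{\mathcal U})\ge n(t-z)$ whenever $|\mathcal A|=t$ and $|\mathcal U|=z$, with equality when $\mathcal U\subset\mathcal A=\mathcal A_x$. ∎

## Appendix C: Proof of Proposition 1

Let $e\triangleq(1-\epsilon)n$, $\rho\triangleq(t-z)e$, and $B\triangleq H(K_{\mathcal L})-ze$. For $\mathcal S\subseteq\mathcal L$, define
$$
\begin{aligned}
f(K_{\mathcal S})&\triangleq H(K_{\mathcal S}),& f(K_{\mathcal S},M)&\triangleq B+e\min(|\mathcal S|,t),\\
f(K_{\mathcal S},F)&\triangleq H(K_{\mathcal S})+\rho,& f(K_{\mathcal S},M,F)&\triangleq B+\rho+e\min(|\mathcal S|,z).
\end{aligned}
$$
The three listed properties and $f(\emptyset)=0$ follow by substitution.

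For submodularity, it is enough to check, for each pair of variables, that the increment due to one of them does not grow when the other is added. For $l\notin\mathcal S$, the increment due to $K_l$ is

- $H(K_l|K_{\mathcal S})$ given $K_{\mathcal S}$ or given $(K_{\mathcal S},F)$;
- $e\,\mathbb 1\{|\mathcal S|<t\}$ given $(K_{\mathcal S},M)$;
- $e\,\mathbb 1\{|\mathcal S|<z\}$ given $(K_{\mathcal S},M,F)$.

Each expression is nonincreasing in $\mathcal S$. Each is also at least the next one, because $H(K_l|K_{\mathcal S})\ge e$ when $|\mathcal S|<t\le k$. This covers all the pairs that contain a key. For the pair $(F,M)$, the increment due to $F$ is $\rho$ given $K_{\mathcal S}$, and at most $\rho$ given $(K_{\mathcal S},M)$.

Finally, $f$ equals $H(K_{\mathcal L})+\rho$ on the full set and on every set that omits one variable. By submodularity, all increments are nonnegative, so $f$ is nondecreasing. ∎

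## Appendix D: Proof of Theorem 3

By the chain rule and Definition 3, any $t$ keys have entropy at least $n+(t-1)(1-\epsilon)n$, and any $z$ keys have entropy at most $z\lambda n$. The first term thus follows from (1).

For the second term, assume that $\epsilon<1$ and fix $0<\sigma<(1-\epsilon)n$. We use two standard results.

- *Privacy amplification* [23, Ch. 17]. If $\sigma<H(X|Z_j)$ for finitely many variables $Z_j$, then there are functions $\phi$ of $X^{N}$ with $\lfloor N\sigma\rfloor$ output bits such that $\lfloor N\sigma\rfloor-H(\phi(X^{N})|Z_j^{N})\to0$ for every $j$.
- *Ramp secret sharing* [4], [5]. For all large $s$, a uniform file of $(t-z)s$ bits can be encoded into $L$ shares of $s$ bits, such that any $t$ shares determine the file and any $z$ shares are independent of it.

*Coding scheme:* Partition $\mathcal L$ into groups $\mathcal G_1,\dots,\mathcal G_g$ with at most $k-z$ servers each, or take $\mathcal G_1=\mathcal L$ if $k=L$. In both cases, $|\mathcal G_j\cup\mathcal U|\le k$ whenever $|\mathcal U|=z$.

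Divide the key samples into $g$ blocks of length $\lfloor N/g\rfloor$, and let $K^{(j)}_{\mathcal S}$ denote the keys of $\mathcal S$ in Block $j$. For $l\in\mathcal G_j$, extract from $K^{(j)}_l$ a pad $V_l$ of $s\triangleq\lfloor\lfloor N/g\rfloor\sigma\rfloor$ bits such that
$$s-H(V_l|K_{\mathcal S}^{(j)})\to0\qquad\text{for all }\mathcal S\subseteq\mathcal L\setminus\{l\}\text{ with }|\mathcal S|<k.\tag{10}$$
The user encodes a file of $(t-z)s$ bits into shares $(E_l)_{l\in\mathcal L}$ with local randomness, and publishes $M_l\triangleq E_l\oplus V_l$ for each $l$. The rate tends to $(t-z)\sigma/g$.

*Analysis of recoverability:* Server $l$ computes $E_l=M_l\oplus V_l$, so any $t$ servers recover the file.

*Analysis of security:* Let $|\mathcal U|=z$ and $\mathcal U^c\triangleq\mathcal L\setminus\mathcal U$. We have
$$
\begin{aligned}
I(F;M,K^N_{\mathcal U})&\overset{(a)}=I(F;M_{\mathcal U^c}|E_{\mathcal U},K^N_{\mathcal U})\\
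&\overset{(b)}\le(L-z)s-H(M_{\mathcal U^c}|F,E_{\mathcal L},K^N_{\mathcal U})\\
&\overset{(c)}=(L-z)s-H(V_{\mathcal U^c}|K^N_{\mathcal U})\\
&\overset{(d)}\le\sum_{j=1}^g\sum_{l\in\mathcal G_j\setminus\mathcal U}\Big[s-H\big(V_l\,\big|\,K^{(j)}_{(\mathcal G_j\cup\mathcal U)\setminus\{l\}}\big)\Big].
\end{aligned}
$$
Here, $(a)$ holds because $M_{\mathcal U}$ and $E_{\mathcal U}$ determine each other given $K^N_{\mathcal U}$, and $(E_{\mathcal U},K_{\mathcal U}^N)$ is independent of $F$. Step $(b)$ holds because $M_{\mathcal U^c}$ has $(L-z)s$ bits and conditioning reduces entropy. Step $(c)$ holds because $(F,E_{\mathcal L})$ is independent of the keys. Step $(d)$ holds by the chain rule, because conditioning reduces entropy, and because the blocks are independent.

The last expression tends to zero by (10). Let $\sigma\to(1-\epsilon)n$. ∎

## Appendix E: Proof of Theorem 5

The lower bound is (1). For the upper bound, let $h\triangleq\min(h^-,h^+)$. If $h^+=0$, then all the keys are constant and $h^-=0$. If $h^-=0$, then the capacity is zero by (1). We can therefore assume that $h>0$.

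Fix $\eta\in(0,1)$, and define
$$w\triangleq\lfloor\log(m/t)\rfloor,\qquad q\triangleq2^w,\qquad d\triangleq\lfloor(1-\eta)nh/w\rfloor.$$

*Coupling of one group:* Let $G$ denote the keys of $t$ independent clusters. Among these clusters, choose a set $\mathcal A$ of $t$ servers with $H(K_{\mathcal A})=nh^-$, and a set $\mathcal U$ of $z$ servers with $H(K_{\mathcal U})=nh^+$.

The variable $K_{\mathcal A}$ consists of $n$ independent samples of a source with entropy $h^->(1-\eta)h$. By privacy amplification without side information and Pinsker's inequality, there is a function $\phi(K_{\mathcal A})\in\mathbb F_q^d$ whose total variation distance from the uniform distribution tends to zero with $n$. By maximal coupling, there is a joint distribution of $(G,Z)$ in which $Z$ is exactly uniform over $\mathbb F_q^d$ and $\mathbb P[Z\ne\phi(K_{\mathcal A})]\to0$. Fano's inequality gives $H(Z|K_{\mathcal A})=o(n)$, so
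$$H(K_{\mathcal A}|Z)=H(K_{\mathcal A})-H(Z)+H(Z|K_{\mathcal A})=nh^--dw+o(n).\tag{11}$$
Let $\pi_1$ be the conditional distribution of $G$ given $Z$ in this coupling.

The same argument for $K_{\mathcal U}$ gives a second coupling of $G$ with a uniform $Z$, in which
$$H(Z|K_{\mathcal U})=o(n).\tag{12}$$
Let $\pi_2$ be the corresponding conditional distribution.

*Construction:* Since $tq\le m$, we can assign disjoint groups of $t$ clusters to the elements of $\mathbb F_q$. Split $\mathbb F_q$ into halves $\mathcal X_1$ and $\mathcal X_2$, and let $P$ be uniform over the curves of degree at most $k-1$ in $\mathbb F_q^d$. Given $P$, draw the keys of the groups independently, using $\pi_i(\cdot|P(x))$ for the group of $x\in\mathcal X_i$. Draw the remaining clusters independently of each other and of everything else.

Since $P(x)$ is uniform, each group is distributed exactly as $t$ independent clusters. Since the values of $P$ at any set of at most $k$ points are independent, so are the corresponding groups. We have thus constructed an $(n,m,k)$-arrangement of $J$.

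*Analysis of the capacity:* By (11) and (12), Theorem 1 applies with $\alpha=nh^--dw+o(n)$ and $\beta=o(n)$. Since $dw/n\to(1-\eta)h$,
$$\limsup_{n\to\infty}\frac{C_n(m,k)}{n}\le h^--(1-\eta)h+\frac{2h\log(2k-1)}{w}.$$
Let $\eta\to0$, and use $h^--h=[h^--h^+]^+$ and $h\le h^-$. ∎
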